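# Hop-by-Hop Allocation with Multiple Transmitters and Equal Holding Costs: Strong NP-Hardness and an Approximation Scheme for Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**—A receiver divides the $T$ slots of each phase among $M$ transmitters, using queue reports that are one phase old. Arrivals are independent, and holding costs are linear and equal. Bournas, Beutler, and Teneketzis showed that $T$ allocations per phase describe an optimal policy, but for general $M$ each must be chosen from exponentially many candidates. We determine how well this can be done in polynomial time when arrivals are bounded and both $T$ and the arrival bound are given in unary. Finding an optimal policy is strongly NP-hard, even for two phases, and there is no fully polynomial approximation scheme unless P = NP. However, for every $\varepsilon>0$, a policy costing at most $1+\varepsilon$ times the optimum can be computed in time polynomial in the instance size and the horizon. The degree of the polynomial depends only on $\varepsilon$. The result extends to the infinite horizon discounted cost and, below capacity, to the average cost. The horizon in the running time is then replaced by the effective horizon and by the reciprocal of the spare capacity, respectively. The main tool is a perturbation theorem whose constant does not depend on the horizon, the discount factor, the load, or the number of transmitters.

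## I. INTRODUCTION

We study the hop-by-hop flow control model of Bournas, Beutler, and Teneketzis [1]. A single channel connects $M$ transmitters to a receiver. Sending a packet takes one slot, and slots are grouped into phases of length $T$. The receiver fixes the windows for each phase in advance. Because its reports are late, it knows only part of each queue. It may therefore grant slots for packets that it has not yet heard of, and such a slot is lost if no packet is there to use it. The goal is to minimize the expected number of waiting packets.

Rosberg and Gopal [2] treated one transmitter, and Cansever and Milito [3] treated two. For general $M$, it is proved in [1] that the optimal cost depends only on the total known backlog, and that this backlog should be served first. What remains is to divide the spare slots. The same paper gives a monotone search for this when $M=2$, and an explicit rule when the transmitters are statistically identical. It closes by asking for a comparable reduction of the search when $M>2$. The average cost is studied in [4], and related delayed allocation problems in [5]. To our knowledge, neither a hardness result nor an approximation scheme has been published for this model.

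In this paper, we prove both. We assume bounded arrivals, and we count $T$ and the arrival bound in unary.

1. For each $\varepsilon>0$, a $(1+\varepsilon)$-optimal policy for $N$ phases can be computed in time polynomial in $N$ and the instance size. This holds for all $M$, all loads, and all discount factors $0<\beta\le1$ (Theorem 4.4). Corollaries 4.5 and 4.6 treat the infinite horizon criteria.
2. Exact optimization is strongly NP-hard, and the running time cannot also be polynomial in $1/\varepsilon$ unless P = NP (Theorem 5.1). Under the same condition, no polynomial time rule can list the candidates for optimality when $M$ is arbitrary.

The existing general schemes for stochastic dynamic programs do not cover this problem. They require scalar actions [6], continuous actions with convex costs and affine dynamics [7], or a nondecreasing state with a bounded number of values [8]. Our treatment of a single phase borrows two known ideas: dynamic programming over additive signatures, as in Li and Yuan [9], and moment matching for sums of independent variables, as in Daskalakis and Papadimitriou [10].

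The main difficulty is the horizon. The usual perturbation estimates add up the errors of successive phases. The accuracy needed in each phase then depends on $N$, and so does the exponent of the running time. Moment matching of transition laws has been analyzed in [11], [12], with errors governed by the smoothness of a value function. We use the structure of the allocation problem instead. A receiver that has fallen behind withdraws the slots most likely to be idle. We show that this removes errors fast enough for a fixed relative accuracy per phase to suffice at every horizon (Theorem 3.6). No convexity of the value function is needed.

We retain the modeling restrictions of [1], so unequal holding costs and the order of slots within a phase are not considered. We do not estimate how the exponent grows as $\varepsilon\to0$.

Section II states the problem. Section III proves the perturbation theorem, and Section IV builds the approximation scheme on it. Section V proves the hardness result.

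## II. PROBLEM FORMULATION

Let $Y^{(j)}$ be the number of packets generated at transmitter $j$ during a phase. Arrivals are independent across slots and transmitters. Each transmitter has a fixed per-slot law with finite support and rational probabilities. Let $B\ge T$ be an integer bound on $\sum_jY^{(j)}$, and let $\Lambda=\sum_jEY^{(j)}$. The *size* $n$ of an instance is $M+T+B$ plus the number of bits in the probabilities and in the rational discount factor $\beta\in(0,1]$.

If the known backlog vector is $x$ and the windows are $w$, the next known backlog vector is $(x+Y-w)^+$. The cost of the phase is the sum of its components. For an integer $a\ge0$, define

$$
\mathcal A(a)=\begin{cases}\{\sigma\in\mathbb Z_+^M:\sum_j\sigma^{(j)}=T-a\},&a\le T,\\ \{(T-a)e_1\},&a>T,\end{cases}
\qquad S(\sigma)=\sum_j\big(Y^{(j)}-\sigma^{(j)}\big)^+ .
$$

For $a\le T$, the vector $\sigma$ gives the spare slots granted after the known backlog is served. For $a>T$, its negative entry records the known packets left over.

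By [1, Lemma 3.1, Corollary 3.5, Theorems 3.8 and 3.10], the minimal $k$-phase cost is a nondecreasing function of $a=\sum_jx^{(j)}$ alone, and

$$
V_0=0,\qquad V_k(a)=\min_{\sigma\in\mathcal A(a)}E\big[S(\sigma)+\beta V_{k-1}(S(\sigma))\big].\tag{2.1}
$$

For $\beta<1$, the infinite horizon value is $V_\infty=\lim V_k$, and it satisfies the same equation [1, Remark 1]. A trajectory $a_0,a_1,\dots$ costs $\sum_{t\ge1}\beta^{t-1}a_t$.

We identify $\sigma$ with the set of *slots* $\{(j,s):1\le s\le\sigma^{(j)}\}$, which is empty if $a\ge T$. Slot $(j,s)$ is *idle* if $Y^{(j)}<s$. For $\sigma\in\mathcal A(a)$,

$$
S(\sigma)-a=\sum_jY^{(j)}-T+\#\{\text{idle slots of }\sigma\}.\tag{2.2}
$$

Write $m=ES(\sigma)$. By (2.2), the idle probabilities of the slots of $\sigma$ sum to $m-a+T-\Lambda$.

Let $F_1\le\dots\le F_T$ be the $T$ smallest idle probabilities among all slots. A *myopic* allocation at $z$ takes the $(T-z)^+$ slots least likely to be idle. Put

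$$
\psi(z)=T-\Lambda-\sum_{i\le (T-z)^+}F_i
$$

for integers $z\ge0$, and interpolate linearly. The function $\psi$ is concave, with slopes in $[0,1]$. For $\sigma\in\mathcal A(a)$,

$$
a-m\le\psi(a)\le a,\tag{2.3}
$$

with equality on the left if $\sigma$ is myopic. Any set of at least $T-z$ slots has total idle probability at least $T-\Lambda-\psi(z)$.

Throughout, $c$ and $C$ denote positive absolute constants, and $u\lesssim v$ means $u\le Cv$.

## III. STABILITY OF THE OPTIMAL COST UNDER PERTURBATION

In this section, we replace each $S(\sigma)$ by a variable with the same mean, allowing an error of $\delta$ times the fluctuation of $S(\sigma)$. We show that the optimal cost changes by a factor of at most $1+C\delta$. The proof lets one system track another and bounds the gap between them by a drift argument.

### A. Two Properties of Allocations

Let $\sigma\in\mathcal A(a)$, and let $D\ge0$ be an integer. Form $\sigma^D\in\mathcal A(a+D)$ by withdrawing the $D$ slots of largest idle probability, or all slots if there are fewer than $D$. Within a transmitter, ties are broken by withdrawing the later slot. If $R$ of the withdrawn slots are idle, then (2.2) gives

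$$
S(\sigma^D)=S(\sigma)+D-R,\qquad 0\le R\le D.\tag{3.1}
$$

The first lemma bounds from below the rate at which an excess $D$ disappears.

**Lemma 3.1:** If $D\ge1$ and $z\ge\max(a+D,m)$ is an integer, then

$$
\frac{ER}{D}\ge\frac{m-a+\psi(z)}{4z}.
$$

*Proof:* Let $\tau$ be myopic at $z$. Suppose first that some slot of $\tau$ has idle probability above $1/2$. Then fewer than $T-z$ slots in all have idle probability at most $1/2$. Since $\sigma$ has at least $T-z+D$ slots, $ER\ge D/2$. This suffices, because $m-a+\psi(z)\le2z$.

Otherwise, each slot of $\tau\setminus\sigma$ contributes at least $1/2$ to $m$. Hence $|\tau\setminus\sigma|\le2m$, and $|\sigma\setminus\tau|\le z-a+2m\le3z$. The idle probabilities in $\sigma\setminus\tau$ sum to at least $m-a+\psi(z)$. The withdrawn slots have at least the fraction $D/(3z)$ of this sum. ■

Let $\mathcal G$ be the class of even functions $\Phi\ge0$ with $\Phi(0)=0$ such that, on $y>0$, the ratio $\Phi(y)/y$ is nondecreasing and $\Phi(y)/y^2$ is nonincreasing. For $\Phi\in\mathcal G$ and $u\ge0$, we have $\Phi(uy)\le\max(u,u^2)\Phi(y)$. Also $\sqrt\Phi$ is subadditive, so

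$$
\|X\|_\Phi=(E\Phi(X))^{1/2}
$$

satisfies the triangle inequality. One member of $\mathcal G$ is $q_z(y)=\min(y^2,z|y|)$.

The second lemma compares the fluctuations under two allocations.

**Lemma 3.2:** Let $\sigma\in\mathcal A(a)$ and $\sigma'\in\mathcal A(a')$ have mean overflows $m$ and $m'$. For real $z>0$ with $z\ge\max(a,m,a',m')$,

$$
Eq_z(S(\sigma)-a)\lesssim Eq_z(S(\sigma')-a')+z\big[(m-a)^++(m'-a')^++\psi(7z)^+\big].
$$

*Proof:* The left side is at most $z(a+m)$. If $z<1$, then $a=0$ and we are done. Otherwise let $\tau$ be myopic at $\lceil2z\rceil\le3z$.

If a slot of $\tau$ has idle probability above $1/2$, then $\psi$ has slope above $1/2$ on $[0,2z]$. By (2.3), $\psi(7z)\ge a-m+z/2$. The bracket is then at least $z/2$, which suffices.

In the remaining case, $|\tau\setminus\sigma|\le2m$ and $|\tau\setminus\sigma'|\le2m'$, so $|\sigma\cap\sigma'|\ge T-7z$. The expected number of idle slots in $\sigma\setminus\sigma'$ is therefore at most $m-a+\psi(7z)$. The corresponding bound holds for $\sigma'\setminus\sigma$. By (2.2), $S(\sigma)-a$ and $S(\sigma')-a'$ differ by the difference of these two counts. Apply the triangle inequality and $q_z(y)\le z|y|$. ■

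### B. Surrogate Models and Tracking

A *$\delta$-surrogate* for $\sigma$ is an integer random variable $X$ with finite support, given jointly with $S=S(\sigma)$, such that

$$
EX=ES,\qquad \|X-S\|_\Phi\le\delta\|S-u\|_\Phi\quad\text{for all }\Phi\in\mathcal G,\ u\in\mathbb R.\tag{3.2}
$$

Since $|X^+-S|\le|X-S|$, for $\delta\le1/2$ we have

$$
\tfrac12\|S-u\|_\Phi\ \le\ \|X-u\|_\Phi,\ \|X^+-u\|_\Phi\ \le\ \tfrac32\|S-u\|_\Phi.\tag{3.3}
$$

A *$\delta$-model* assigns to each allocation a nonempty finite set of $\delta$-surrogates. A *run* of the model starts from a given $a_0$. For $t=0,\dots,N-1$, it does the following.

1. Choose $\sigma_t\in\mathcal A(a_t)$ and one of its surrogates.
2. Draw $X_t$ from the law of that surrogate.
3. Choose an integer $a_{t+1}\ge X_t^+$.

The choices may be randomized and may depend on the past. The cost of the run is $\sum_{t=1}^N\beta^{t-1}Ea_t$. The *exact model* has $X=S(\sigma)$ and is a $\delta$-model for every $\delta$. Its minimal cost is $V_N(a_0)$, because each $V_k$ is nondecreasing.

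Given a run in one $\delta$-model, called the *leader*, we define a *follower* in any other $\delta$-model. The follower has state $a_t+D_t$, with $D_0=0$. It uses $\sigma_t^{D_t}$ and any surrogate of that allocation. One fresh arrival vector determines both $S(\sigma_t)$ and $S(\sigma_t^{D_t})$. The surrogate outcomes $X_t$ and $X_t'$ are drawn from their conditional laws given these respective values. Finally,

$$
D_{t+1}=(X_t'-a_{t+1})^+.
$$

Thus $a_{t+1}+D_{t+1}\ge (X_t')^+$, and the follower is a run of the second model.

### C. The Cost of Tracking

Fix a leader of finite cost $K$, and let $\delta>0$ be smaller than a suitable absolute constant. Write $E_t$ for expectation given the past and the choices in step 1 of phase $t$. Write $m_t=E_tX_t$.

If $K=0$, then every $S(\sigma_t)$ vanishes, and (3.2) gives $D_t=0$ for all $t$. So assume $K>0$, and put

$$
H_t=\sum_{s=t}^N\beta^{s-t},\quad H_{N+1}=0,\quad H=H_1,\quad J=K/H,\quad x_t=a_t+J.
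$$

We first construct a function that measures how long an excess packet persists. We claim that

$$
\psi(4J)+8J/H>0.\tag{3.4}
$$

By (2.3) and Jensen's inequality, $Ea_{t+1}\ge Ea_t-\psi(Ea_t)$. The map $y\mapsto y-\psi(y)$ is nondecreasing. If (3.4) failed, induction would give $Ea_t\ge\min(8Jt/H,4J)$. The phases $t\ge H/2$ have total discount weight at least $H/2$, so this would imply $K\ge2K$.

Let $\ell=14J$ and

$$
\Psi(x)=\psi\big(4J+\max(x,\ell)\big)+8J/H.
$$

By (3.4) and concavity, $\Psi$ is positive, and both $\Psi(x)$ and $x/\Psi(x)$ are nondecreasing. Moreover, $\psi\le\Psi$, and

$$
\Psi(x)\le2x,\qquad\Psi(x)\le\psi(2x)+8J/H\qquad(x\ge\ell).\tag{3.5}
$$

Let $\varphi$ be the least concave majorant of $x/\Psi(x)$ on $[0,\infty)$. Since $y/\Psi(y)\le(x+y)/\Psi(x)$ for all $x,y\ge0$,

$$
x\le\varphi(x)\Psi(x)\le2x.\tag{3.6}
$$

The function $\varphi$ is nondecreasing, equals $x/\Psi(\ell)$ on $[0,\ell]$, and has $\varphi(\ell)\ge1/2$. Define

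$$
\varphi_t(x)=\min\{\varphi(x),\,H_t\min(1,x/\ell)\},\qquad f_t(x)=\int_0^{x^+}\varphi_t(u)\,du.
$$

Each $\varphi_t$ is concave, nondecreasing, and linear on $[0,\ell]$. For $t\le N$, we have $\varphi_t(J)\ge1/28$. Since $H_t=1+\beta H_{t+1}\ge H_{t+1}$, the function

$$
\kappa_t=\varphi_t-\beta\varphi_{t+1}
$$

is nondecreasing with values in $[0,1]$.

Write $b_t(x,y)=f_t(x+y)-f_t(x)-\varphi_t(x)y\ge0$. For $1\le t<N$, put

$$
I_t=X_t-a_t,\qquad\Gamma_t=E_tf_{t+1}(x_{t+1})-f_{t+1}(x_t)+2x_t.
$$

The next two lemmas show that the fluctuations of the leader are bounded by its own cost.

**Lemma 3.3:** $\Gamma_t$ is at least the sum of the three nonnegative quantities

$$
E_t\big[f_{t+1}(x_{t+1})-f_{t+1}(x_t+I_t)\big],\qquad E_tb_{t+1}(x_t,I_t),\qquad\varphi_{t+1}(x_t)(m_t-a_t)^+.
$$

Moreover, $Ef_1(x_1)+\sum_{t=1}^{N-1}\beta^tE\Gamma_t\le6K$.

*Proof:* $\Gamma_t$ exceeds the stated sum by $2x_t-\varphi_{t+1}(x_t)(a_t-m_t)^+$. This is nonnegative by (2.3) and (3.6). Next,

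$$
Ef_1(x_1)+\sum_{t=1}^{N-1}\beta^tE(\Gamma_t-2x_t)=\sum_{t=1}^N\beta^{t-1}E\int_0^{x_t}\kappa_t\le\sum_{t=1}^N\beta^{t-1}Ex_t=2K.
$$

The terms $2x_t$ add at most $4K$. ■

For $x>0$, define

$$
\Phi_{t,x}(y)=y^2\,\frac{\varphi_t(x+|y|)}{x+|y|}.
$$

This function belongs to $\mathcal G$ and is nonincreasing in $x$.

**Lemma 3.4:** For $1\le t<N$,

$$
E_t\Phi_{t+1,x_t}\big(S(\sigma_t)-a_t\big)\lesssim\Gamma_t+x_t.
$$

*Proof:* Drop the subscript $t$ from $a,m,x,X,I,\Gamma$, and let $S=S(\sigma_t)$. We first show that

$$
\frac{\varphi_{t+1}(x)}{x}\,E_tq_x(S-a)\lesssim\Gamma+x.\tag{3.7}
$$

The left side is at most $\varphi_{t+1}(x)\,(2x+(m-a)^+)$. By Lemma 3.3, this proves (3.7) when $H<4$ or $m-a>x$. So assume $H\ge4$ and $m\le2x$.

We find a reference allocation to use in Lemma 3.2. The phases $1\le s<N$ with $H_{s+1}\ge H/4$ have total weight

$$
\sum\beta^s\ge H-1-H/4\ge H/2.
$$

Under these weights, the average of $E(a_s+m_s)$ is at most $4J$, and that of $E\Gamma_s$ is at most $12J$. By Markov's inequality, some such phase $s$ and some history satisfy $a_s+m_s\le12J$ and $\Gamma_s\le36J$. Denote the corresponding allocation, state, and mean by $\sigma',a',m'$.

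Let $\gamma$ be the slope of $\varphi_{s+1}$ on $[0,\ell]$. Since $[a',a'+2J]\subset[0,\ell]$, we have $b_{s+1}(a'+J,y)\ge\gamma q_J(y)/2$. Lemma 3.3 and (3.3) give

$$
\gamma\,Eq_J(S(\sigma')-a')\lesssim J,\qquad\gamma\,(m'-a')^+\lesssim1.
$$

Also $\varphi_{t+1}(x)\le4\varphi_{s+1}(x)\le4\gamma x$.

Apply Lemma 3.2 with $z=12x$, and use $q_x\le q_z\le(12x/J)q_J$. Up to a constant factor, the left side of (3.7) is at most

$$
\frac{\gamma x}{J}Eq_J(S(\sigma')-a')+\varphi_{t+1}(x)\big[(m-a)^++(m'-a')^++\Psi(84x)\big].
$$

This is $\lesssim\Gamma+x$ by the preceding bounds, Lemma 3.3, and (3.6), since $\Psi(84x)\le84\Psi(x)$. Thus (3.7) holds.

For $y\ge-x$, we have

$$
\Phi_{t+1,x}(y)\le2b_{t+1}(x,y)+2\,\frac{\varphi_{t+1}(x)}{x}\,q_x(y).
$$

For $|y|\le x$ the last term alone suffices. For $y>x$, concavity gives $b_{t+1}(x,y)\ge y\varphi_{t+1}(x+y)/2-y\varphi_{t+1}(x)$, which implies the inequality.

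Take $y=X^+-a$, for which $b_{t+1}(x,y)\le b_{t+1}(x,I)$. The lemma follows from Lemma 3.3, (3.3), and (3.7). ■

We now introduce the potential for the gap. Put

$$
Z_t=D_t/\delta,\qquad p_t=(x_t,Z_t),\qquad P(x,Z)=x+\sqrt{x^2+Z^2},\qquad L_t=f_t\circ P,
$$

and write $P_t=P(p_t)$. Each $L_t$ is convex on $\mathbb R^2$ and nondecreasing in $|Z|$.

**Lemma 3.5:** For $1\le t<N$,

$$
E_tL_{t+1}(p_{t+1})\le L_{t+1}(p_t)-c\,\varphi_{t+1}(P_t)\Psi(P_t)+C(\Gamma_t+x_t).
$$

*Proof:* Write $f=f_{t+1}$, $L=L_{t+1}$, and $\Phi=\Phi_{t+1,P_t}$. Drop the subscript $t$ elsewhere.

*Step 1: Raising the state.* As $u$ increases from $X$ to $a_{t+1}$, follow the point

$$
(\bar x,\bar Z)=\big(u+J,\ (X'-u)^+/\delta\big).
$$

Let $\bar P=P(\bar x,\bar Z)\le2\bar x^++\bar Z$. While $\bar Z>0$, the derivative of $\bar P$ has the sign of $\bar P-\bar Z/\delta$. For $\delta\le1/3$, therefore, $\bar P$ can increase only when $0\le\bar Z<\bar x$. There its derivative is at most $2$ and $\bar P\le3\bar x$, so $L$ increases at rate at most $6f'(\bar x)$. By Lemma 3.3,

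$$
E_tL(p_{t+1})\le E_tL\big(x+I,(X'-X)^+/\delta\big)+6\Gamma.\tag{3.8}
$$

*Step 2: A Taylor bound.* For $y\in\mathbb R^2$,

$$
L(p+y)\le L(p)+\nabla L(p)\cdot y+C\Phi(|y|).\tag{3.9}
$$

To see this, let $d=P(p+y)-P(p)$. Then $|d|\le2|y|$, and

$$
d-\nabla P(p)\cdot y\le\min\Big(\frac{|y|^2}{2|p|},\,2|y|\Big)\lesssim\frac{|y|^2}{P+|y|}.
$$

Concavity of $\varphi_{t+1}$ gives

$$
b_{t+1}(P,d)\le\min\big(d^2f'(P)/P,\ |d|f'(P+|d|)\big)\le2\Phi(d).
$$

The remainder in (3.9) equals $b_{t+1}(P,d)+f'(P)(d-\nabla P(p)\cdot y)$, so (3.9) follows.

*Step 3: The transition.* By (3.1) and (3.2), $X'-X=D-R+\Delta$, where $E_t\Delta=0$ and

$$
\|\Delta\|_\Phi\le\delta\|S-a\|_\Phi+\delta\|S-a-R\|_\Phi.
$$

Put $\rho=R/D$, with $\rho=0$ if $D=0$, and put $y=(I,\Delta/\delta)$. Then

$$
(X'-X)^+/\delta\le\big|Z(1-\rho/2)+\Delta/\delta\big|.
$$

Convexity of $L$ gives

$$
L\big(x+I,(X'-X)^+/\delta\big)\le\tfrac12L\big(x,(1-\rho)Z\big)+\tfrac12L(p+2y).
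$$

Since $P-2x=Z^2/P$ and $\varphi_{t+1}$ is concave,

$$
L\big(x,(1-\rho)Z\big)\le L(p)-\rho\,[f(P)-f(2x)]\le L(p)-\frac{\rho Z^2f'(P)}{2P}.
$$

For the other term we use (3.9). We have $E_t\Phi(|y|)\lesssim E_t\Phi(S-a)+E_t\Phi(R)$. Lemma 3.4 bounds the first summand, because $P\ge x$. For the second, $\Phi(R)\le\delta^2\rho Z^2f'(P)/P$, which is absorbed by the negative term when $\delta$ is small.

Let $P_x=\partial P/\partial x\in[1,2]$. Together with (3.8), these estimates give

$$
E_tL(p_{t+1})\le L(p)+f'(P)\Big[P_x(m-a)-\frac{Z^2}{8P}E_t\rho\Big]+C(\Gamma+x).\tag{3.10}
$$

*Step 4: The drift.* Let $z=x+(m-a)^+$.

*Case 1: $Z/256\le28z$.* Here $P\lesssim z$. By concavity and Jensen's inequality,

$$
f'(P)(m-a)^+\lesssim f'(z)(z-x)\le2[f(z)-f(x)]\le2\Gamma.
$$

Also $f'(P)\Psi(P)\le2P\lesssim z\le x+28\Gamma$. Hence (3.10) implies the lemma.

*Case 2: $Z/256>28z$.* Here $D\ge1$ and $P\le2Z$. The integer $r=\lceil Z/256\rceil+D$ is at least $\max(a+D,m)$. For small $\delta$, it is at most $Z/128$. Since $m-a+\psi(r)\ge0$, Lemma 3.1 gives

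$$
\frac{Z^2}{8P}E_t\rho\ge2\,(m-a+\psi(r))\ge P_x\,(m-a+\psi(r)).
$$

The bracket in (3.10) is therefore at most $-P_x\psi(r)$. As $r/2\ge\max(\ell,P/1024)$, inequality (3.5) gives

$$
\psi(r)\ge\Psi(P)/1024-8J/H.
$$

Since $f'(P)\le H$ and $J\le x$, the lemma follows. ■

**Theorem 3.6:** There are absolute constants $\delta_0>0$ and $C$ with the following property. For $0<\delta\le\delta_0$, every $N$, $\beta$, and $a_0$, and every leader of cost $K$ in a $\delta$-model, its follower in any other $\delta$-model costs at most $(1+C\delta)K$. In particular, the minimal costs of any two $\delta$-models are within a factor $1+C\delta$ of each other.

*Proof:* Fix $1\le t\le N$, and put $y=P_t/2$. Then

$$
L_t(p_t)-\beta L_{t+1}(p_t)\ge y\,\kappa_t(y),\qquad\varphi_{t+1}(P_t)\Psi(P_t)\ge y\,\frac{\varphi_{t+1}(y)}{\varphi(y)}.
$$

For $y\ge\ell$, we claim that

$$
\kappa_t(y)+\beta\,\varphi_{t+1}(y)/\varphi(y)\ge1/2.
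$$

If $\varphi(y)\ge H_t$, then $\kappa_t(y)=1$. Otherwise $\kappa_t(y)+\beta\varphi_{t+1}(y)=\varphi(y)\ge1/2$, which also gives the claim. For $y<\ell$, we simply have $P_t\lesssim x_t$.

In either case, Lemma 3.5 yields

$$
cP_t\le L_t(p_t)-\beta E_tL_{t+1}(p_{t+1})+Cx_t+C\beta\Gamma_t.
$$

For $t=N$, the terms containing $L_{N+1}$ and $\Gamma_N$ are absent. Multiply by $\beta^{t-1}$, sum, and use Lemma 3.3:

$$
\sum_{t=1}^N\beta^{t-1}EZ_t\lesssim EL_1(p_1)+K.
$$

It remains to bound the first term. Let $\Phi=f_1(|\cdot|)$, which belongs to $\mathcal G$. Since $D_1\le|X_0'-X_0|$, relations (3.2) and (3.3) with $u=0$ give

$$
\|Z_1\|_\Phi\le2\|S(\sigma_0)\|_\Phi\le4\|x_1\|_\Phi.
$$

As $P_1\le2x_1+Z_1$, we obtain $EL_1(p_1)\lesssim Ef_1(x_1)\le6K$. Hence $\sum_t\beta^{t-1}ED_t\lesssim\delta K$. ■

## IV. AN APPROXIMATION SCHEME FOR GENERAL $M$

In this section, we construct a $\delta$-model whose dynamic programming equations can be solved exactly in polynomial time. We split the overflow at each transmitter into a bounded core and a rare jump. A fixed number of cumulants describes the sum of the cores. The jumps enter the transition law linearly, so their sizes need not be rounded.

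### A. Construction of the Model

Let $\mathcal W_2$ denote the least $L^2$ distance over all couplings of two laws.

**Lemma 4.1:** For each $\eta>0$, there are an integer $d\ge2$ and a rational $0<\zeta\le\eta^2/2$ with the following property. Let $G$ and $G'$ each be a sum of independent centered variables bounded by $2$, with total variance at most $2$. If their first $d$ cumulants differ by at most $\zeta$, then $\mathcal W_2(G,G')\le\eta^2/2$.

*Proof:* Such sums satisfy $Ee^{|G|}\le2e^3$. The laws obeying this bound form a $\mathcal W_2$-compact set. On this set the cumulants are continuous and together determine the law. A sequence of counterexamples with $d\to\infty$ and $\zeta\to0$ would thus produce two distinct laws with the same cumulants. ■

Fix a rational $0<\eta\le1/4$ and the corresponding $d$ and $\zeta$. For $a\ge T$, our model uses the exact transition. Now let $a<T$, let $\sigma\in\mathcal A(a)$, and fix a threshold $s\in\{0,\dots,B\}$.

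Let $S_j=(Y^{(j)}-\sigma^{(j)})^+$, let $c_j$ be its least median, and put

$$
W_j=S_j-c_j,\qquad p_j=\Pr(|W_j|>s),\qquad\bar p_j=\Pr(|W_j|\ge s).
$$

The *core* $G_j$ has the law of $S_j$ given $|W_j|\le s$. The *jump* is $\xi_j=S_j^*-G_j'$, where $S_j^*$ has the law of $S_j$ given $|W_j|>s$, and $G_j'$ is a copy of $G_j$. If $p_j=0$, the jump is never used. All the variables $G_j,G_j',S_j^*$ are independent. Write $G=\sum_jG_j$. Then

$$
ES(\sigma)=EG+\sum_jp_jE\xi_j.\tag{4.1}
$$

The *label* of $\sigma$ at threshold $s$ is the sum over $j$ of the integer vectors

$$
\Big(\sigma^{(j)},\ \Big\lceil\frac{2Mp_j}{\eta}\Big\rceil,\ \Big\lceil\frac{2M\bar p_j}{\eta}\Big\rceil,\ \Big\lfloor\frac{M\,\mathrm{cum}_1(G_j)}{\zeta}\Big\rfloor,\dots,\Big\lfloor\frac{M\,\mathrm{cum}_d(G_j)}{\zeta}\Big\rfloor\Big),
$$

where $\mathrm{cum}_i$ is the $i$th cumulant. A label is *valid* if its second entry is at most $3M$ and its third is at least $2M$. Validity implies

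$$
\pi:=\sum_jp_j\le3\eta/2,\qquad\sum_j\bar p_j\ge\eta/2.\tag{4.2}
$$

Every $\sigma$ has a valid label at the least $s$ for which $\sum_jp_j\le\eta$.

For each threshold and each attained valid label, choose as *representative* an allocation with that label that minimizes $EG$. Let $\hat G$ be its sum of cores. For any $\sigma$ with the same label, $e=EG-E\hat G$ lies in $[0,\zeta]$. Define

$$
X=\hat G+\hat\xi,\qquad\hat\xi=\begin{cases}\xi_j&\text{with probability }p_j,\quad j=1,\dots,M,\\1&\text{with probability }e,\\0&\text{otherwise,}\end{cases}\tag{4.3}
$$

with $\hat\xi$ independent of $\hat G$. By (4.1), $EX=ES(\sigma)$. Also $-B\le X\le2B$.

**Lemma 4.2:** At every threshold where $\sigma$ has a valid label, $X$ can be coupled with $S(\sigma)$ so as to be a $C\sqrt\eta$-surrogate.

*Proof:* Write $S=S(\sigma)$ and $Q=(\sum_jW_j^2)^{1/2}$. Fix $\Phi\in\mathcal G$. The coupling below will not depend on $\Phi$.

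We first show that

$$
E\Phi(Q)\lesssim E\Phi(S-u)\qquad\text{for every }u.\tag{4.4}
$$

Let $W'$ be an independent copy of $W$. Given $W$, each inequality $|W_j-W_j'|\ge|W_j|$ has probability at least $1/2$, because $0$ is a median of $W_j'$. Hence $\sum_j(W_j-W_j')^2\ge Q^2/4$ with conditional probability at least $1/3$.

The differences $W_j-W_j'$ are independent and symmetric. Given their absolute values, the Paley–Zygmund inequality shows that

$$
\Big|\sum_j(W_j-W_j')\Big|\ge\frac12\Big(\sum_j(W_j-W_j')^2\Big)^{1/2}
$$

with probability at least $3/16$. Therefore $E\Phi(Q)\lesssim E\Phi(\sum_j(W_j-W_j'))\le4E\Phi(S-u)$, which is (4.4).

Consider the disjoint events on which exactly one $|W_j|$ exceeds $s$. Since $\pi\le1/2$, they give

$$
\sum_jp_jE\Phi(S_j^*-c_j)\le2E\Phi(Q).
$$

Also $E\Phi(G_j-c_j)\le2E\Phi(Q)$ for each $j$. Consequently

$$
\sum_jp_jE\Phi(\xi_j)\lesssim E\Phi(Q).\tag{4.5}
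$$

For $s\ge1$, put $\lambda=\max(s,\sqrt{\operatorname{Var}G})$. We claim that

$$
\eta\,\Phi(\lambda)\lesssim E\Phi(Q).\tag{4.6}
$$

If $\lambda=s$, then (4.2) gives $\Pr(Q\ge s)\ge\eta/4$. Otherwise let $U=\sum_jW_j^2\mathbf 1\{|W_j|\le s\}$. Then $EU\ge\lambda^2/2$ and $\operatorname{Var}U\le s^2EU\le2(EU)^2$. The Paley–Zygmund inequality gives $\Pr(Q\ge\lambda/2)\ge1/12$. This proves (4.6).

Now take independent indicators $\chi_j$ with means $p_j$, and let $\nu=\sum_j\chi_j$. We may realize $S$ as

$$
S=G+\sum_j\chi_j\xi_j+\sum_j\chi_j(G_j'-G_j).
$$

We treat the three terms in reverse order, using $\Phi(y_1+\dots+y_\nu)\le\nu\sum_i\Phi(y_i)$.

The last term has expected $\Phi$-value at most

$$
(1+\pi)\sum_jp_jE\Phi(G_j'-G_j)\lesssim\eta E\Phi(Q).
$$

For the middle term, set $\hat\xi=\xi_j$ when $\chi_j$ is the only nonzero indicator. On $\{\nu\ne1\}$, use independent randomization to complete the probabilities in (4.3). The mass still to be assigned to $\xi_j$ is at most $\pi p_j$. Thus

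$$
E\Phi\Big(\sum_j\chi_j\xi_j-\hat\xi\Big)\lesssim\pi\sum_jp_jE\Phi(\xi_j)+e\,\Phi(1).
$$

This coupling is independent of $G$.

If $s=0$, then $G$ and $\hat G$ are integer constants differing by less than $1$. They are therefore equal, and $e=0$. If $s\ge1$, then $e\Phi(1)\le\eta^2\Phi(\lambda)$. In that case, apply Lemma 4.1 to the centered sums divided by $\lambda$. It gives a coupling, independent of the other variables, with $E(G-\hat G)^2\le\eta^4\lambda^2$. Hence $E\Phi(G-\hat G)\le2\eta^2\Phi(\lambda)$.

By (4.5) and (4.6), these bounds give $E\Phi(X-S)\lesssim\eta E\Phi(Q)$. Now apply (4.4). ■

**Lemma 4.3:** Fix $\eta$. Given $a<T$ and a rational valued function $h$ on $\{-B,\dots,2B\}$, one can minimize $Eh(X)$ in polynomial time over all $\sigma\in\mathcal A(a)$ and all thresholds at which $\sigma$ has a valid label.

*Proof:* The cumulants involved are $O_d(B^d)$. So there are only polynomially many labels and partial sums of labels.

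Fix a threshold and a label. Any objective of the form $\sum_jg_j(\sigma^{(j)})$ can be minimized over the allocations with that label. Process the transmitters in order, and retain the best value for each partial sum of labels. In particular, this finds the representative.

Let $\bar h(y)=Eh(\hat G+y)$. By (4.3),

$$
Eh(X)=\bar h(0)+\sum_jp_j\big[E\bar h(\xi_j)-\bar h(0)\big]+\Big(\sum_jEG_j-E\hat G\Big)\big[\bar h(1)-\bar h(0)\big].
$$

Up to a constant, this objective has the same separable form. Minimize it for each threshold and each valid label with first entry $T-a$, and take the best result. ■

### B. The Finite Horizon Problem

**Theorem 4.4:** For each $\varepsilon>0$, there are a constant $c_\varepsilon$ and a deterministic algorithm with the following property. Given an instance as in Section II and a horizon $N$, it runs in time $(n+N)^{c_\varepsilon}$. It returns a deterministic Markov policy, described by $NT$ allocations, whose cost from every initial backlog $a$ is at most $(1+\varepsilon)V_N(a)$.

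*Proof:* Choose $\eta$ so small that the model above is a $\delta$-model with $\delta\le\delta_0$ and $(1+C\delta)^2\le1+\varepsilon$, where $C$ is the constant of Theorem 3.6. This choice depends only on $\varepsilon$.

The minimal costs of the model satisfy $\hat V_0=0$ and

$$
h_k(y)=\min_{a\ge y^+}\{a+\beta\hat V_{k-1}(a)\},\qquad\hat V_k(a)=\min Eh_k(X),
$$

where the last minimum is over $\sigma\in\mathcal A(a)$ and its surrogates. Each $h_k$ is nondecreasing, so $\hat V_k$ is nondecreasing on $a\ge T$. The first minimum may therefore be restricted to $a\le\max(y,T)$.

By Lemma 4.3, we can compute minimizers $\hat\sigma_k(a)$ for all $k\le N$ and $a<T$. Only states up to $T+2BN$ are needed. All transition probabilities have a common denominator of polynomial length, so all numbers in the recursion have polynomial length.

By Theorem 3.6, $\hat V_N(a)\le(1+C\delta)V_N(a)$. Take an optimal run of the model as leader, and let its follower use the exact model. A second application of the theorem bounds the cost of the follower by $(1+\varepsilon)V_N(a)$.

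The actual system can imitate this follower. When its backlog is $y\le a_t+D_t$, it uses

$$
\sigma_t^{D_t}+(a_t+D_t-y)e_1\in\mathcal A(y).
$$

Its next backlog is then at most $S(\sigma_t^{D_t})\le a_{t+1}+D_{t+1}$. So its cost is no greater than that of the follower.

For $y<T$, the allocations used all belong to the list

$$
\hat\sigma_k(a)^D+(a+D-y)e_1,\qquad k\le N,\quad a<T,\quad D\ge0,\quad y\le a+D\le T.
$$

This list has polynomial length and does not depend on the initial backlog. Solve (2.1) with the minimum restricted to it. The resulting Markov policy is optimal among all policies using these allocations, including randomized and history dependent ones. It therefore satisfies the stated bound. ■

### C. The Infinite Horizon Problems

In the next two proofs we obtain a factor $1+O(\varepsilon)$, and $\varepsilon$ is then rescaled.

**Corollary 4.5:** Let $\beta<1$. For each fixed $\varepsilon>0$, a randomized policy with infinite horizon discounted cost at most $(1+\varepsilon)V_\infty(a)$, for every $a$, can be computed in time polynomial in $n$ and $1/(1-\beta)$.

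*Proof:* Put $H=1/(1-\beta)$ and $V=V_\infty(a)$. Let $N$ be the least even integer that is at least $2H^3/\varepsilon$. Follow the policy of Theorem 4.4 for $N_1$ phases, where $N_1$ is uniform on $\{N/2+1,\dots,N\}$. Act myopically afterwards.

By (2.3), each myopic phase raises the mean backlog by at most $-\psi(0)=V_1(0)\le V$. Given $N_1=t$, the later phases thus cost at most

$$
H\beta^{t-1}Ea_t+\beta^{t-1}H^2V.
$$

The first term averages to at most $2H(1+\varepsilon)V/N$. The second is at most $2H^3V/N$, since $\beta^{t-1}\le H/t$. Both are $O(\varepsilon)V$. ■

**Corollary 4.6:** Let $g=T-\Lambda>0$. For each fixed $\varepsilon>0$, a policy whose long-run average cost is at most $1+\varepsilon$ times the optimum can be computed in time polynomial in $n$ and $1/g$.

*Proof:* Take $\beta=1$ and $\varepsilon\le1/2$. Put $A=3B^3/g$ and $N=\lceil8TA^3/(g\varepsilon^3)\rceil$. Every block of $N$ phases costs at least $V_N(0)$ in expectation, so the optimal average cost is at least $V_N(0)/N$. Let $K\le(1+\varepsilon)V_N(0)$ be the cost, from $a_0=0$, of the policy of Theorem 4.4.

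We first bound the second moments under this policy. When $a_t\ge T$, the increment has mean $-g$ and modulus at most $B$. Hence

$$
E_ta_{t+1}^3-a_t^3\le-3ga_t^2+4B^3a_t.
$$

Each maximal stretch of such phases starts at a state no greater than $B$. Summing over these stretches gives $3g\sum_{t\le N}E[a_t^2;a_t\ge T]\le5B^3K$. It follows that $\sum_{t\le N}Ea_t^2\le AK$, and then $K\le AN$ by the Cauchy–Schwarz inequality. We can thus compute $N_1\in[(1-\varepsilon)N,N]$ with

$$
\omega:=Ea_{N_1}^2\le\frac{AK}{\varepsilon N}\le\frac{A^2}{\varepsilon}.
$$

Write the actual backlog as $a+D$, with $a=0$ initially. Let $a$ evolve under the finite horizon policy, driven by the reported arrivals. When that policy prescribes $\sigma$, use $\sigma^D$, so that $D$ becomes $D-R$. After every $N_1$ phases, replace $(a,D)$ by $(0,a+D)$ and restart.

Let $\Theta=TD^2+Da$. For $D\ge1$, the slot most likely to be idle is among those withdrawn, so $ER\ge(m-a+g)/T$. The expected change of $\Theta$ in a phase is therefore at most

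$$
-TD\,ER+D(m-a)\le-gD.
$$

Let $d_i$ be the expected sum of $D$ at the starts of the phases of block $i$. Within a block, $D$ is nonincreasing. Its value at the start of block $i\ge2$ has mean at most $d_{i-1}/N_1+\omega$, and is independent of the final $a$ of that block. The restart after that block thus raises $E\Theta$ by at most

$$
T\omega\,(1+2\omega+2d_{i-1}/N_1).
$$

Since $2T\omega/N_1\le g/2$, summing over blocks gives

$$
\limsup_k\frac1k\sum_{i\le k}d_i\le\frac{2T\omega(1+2\omega)}{g}\le\varepsilon K.
$$

The average cost is at most $(1+\varepsilon)K/N_1\le(1+O(\varepsilon))V_N(0)/N$. ■

## V. HARDNESS OF FINDING AN OPTIMAL ALLOCATION

In this section, we show that an approximation error cannot be avoided in polynomial time unless P = NP. We use rare batches of packets. The overflow left by one batch fits into the next phase, whereas that left by two may not. The batch sizes encode the edges of a graph.

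We use two known facts [13, Chapters 13 and 14]. Deciding whether a regular graph on $M$ vertices has an independent set of size $k$ is NP-complete. Under the exponential time hypothesis, it cannot be decided in time $f(k)M^{o(k)}$ for any computable $f$.

**Theorem 5.1:** Fix a rational $\beta\in(0,1]$ and a horizon $N\ge2$, where $N=\infty$ is allowed if $\beta<1$. Let $M$ be part of the input. The following statements hold even for instances with $\Lambda<T$.

a) Finding an optimal first allocation for a given backlog is strongly NP-hard.

b) Unless P = NP, no algorithm finds a deterministic $(1+\varepsilon)$-optimal policy in time polynomial in $n$ and $1/\varepsilon$.

c) Under the exponential time hypothesis, no algorithm finds an optimal allocation of $k$ spare slots in time $f(k)n^{o(k)}$, for any computable $f$.

*Proof:* Take an $r$-regular graph with $r\ge1$ and $M\ge3$ vertices. Number its edges $1,\dots,L$, and let $1\le k\le M$. Put $T_0=10kL$ and $T=2T_0-1$.

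Assign to edge $i$ the two sizes $T_0\pm ki$. All sizes lie in $(T/3,2T/3)$. Let $\mathcal B_j$ be the set of the $2r$ sizes of the edges at vertex $j$. In each slot, transmitter $j$ generates a batch of size $b$ with probability $q$ for each $b\in\mathcal B_j$, and otherwise generates nothing.

The initial backlog is $T-k$. Put $\theta=Tq$ and $p=\Pr(Y^{(j)}>0)$, which is the same for all $j$. In this proof, $O(\cdot)$ hides factors that are polynomial in $T$ and independent of $q$.

*Reduction to the overflow beyond $T$.* No slot is used with probability greater than $p$. Each transmitter has more than $T/3$ slots that are used with probability exactly $p$. Hence $ES(\sigma)=\Lambda-kp$ for every $\sigma\in\mathcal A(T-k)$, and

$$
V_1(y)=\Lambda-p(T-y)\qquad(y\le T).
$$

From backlog $y$, the next backlog lies between $(y-T)^+$ and $(y-T)^++\sum_jY^{(j)}$. For $l\le N$, therefore,

$$
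V_l(y)=\sum_{i=1}^l\beta^{i-1}(y-iT)^++O(\theta).\tag{5.1}
$$

A phase contains at least $i$ batches with probability $O(\theta^i)$, for $i=1,2,3$. From a backlog at most $T$, a phase with $i$ batches leaves at most $iT$ packets. By (5.1), every allocation at such a backlog satisfies $EV_{l-1}(S)=V_{l-1}(0)+O(\theta^2)$. Equation (2.1) then gives

$$
V_l(y)=V_l(0)+py+O(\theta^2)\qquad(y\le T,\ l\ge1).
$$

Consider the remainder $V_{N-1}(y)-V_{N-1}(0)-py-(y-T)^+$. It vanishes at $0$. It is $O(\theta^2)$ for $y\le T$, is $O(\theta)$ for $y\le2T$, and is $O(y)$ in general. Consequently, choosing $\sigma\in\mathcal A(T-k)$ and continuing optimally costs

$$
\text{const}+\beta\,E(S(\sigma)-T)^++O(\theta^3),\tag{5.2}
$$

where the constant does not depend on $\sigma$.

*Pairs of batches.* At least two batches are needed for $S(\sigma)>T$. Counting the configurations with exactly two gives

$$
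\begin{aligned}
E(S(\sigma)-T)^+={}&\frac{\theta^2}{2}\sum_{i\ne j}\ \sum_{b\in\mathcal B_i,\,b'\in\mathcal B_j}\big(b+b'-T-\sigma^{(i)}-\sigma^{(j)}\big)^+\\
&+\frac{\theta^2}{2}\Big(1-\frac1T\Big)\sum_j\ \sum_{b,b'\in\mathcal B_j}\big(b+b'-T-\sigma^{(j)}\big)^++O(\theta^3).
\end{aligned}
$$

Each number $b+b'-(T+1)$ is a multiple of $k$. If it is negative, the corresponding term vanishes. If it is positive, the term is affine in $\sigma$.

Every $\mathcal B_j$ is symmetric about $T_0$. Thus an ordered pair $i\ne j$ contributes $2r^2-1$ affine terms if $i$ and $j$ are adjacent, and $2r^2$ otherwise. Each $j$ contributes $2r^2-r$ affine terms to the second sum. By regularity, all coordinates of $\sigma$ have the same total coefficient. Since $\sum_j\sigma^{(j)}=k$, the affine terms sum to a constant.

The remaining terms have $b+b'=T+1$, which means that $b$ and $b'$ are the two sizes of one edge. Let $u(\sigma)$ count the edges with no endpoint in the support of $\sigma$. Let $v(\sigma)$ count the vertices outside that support. Then (5.2) equals

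$$
\text{const}+\beta\theta^2\big[2u(\sigma)+r(1-1/T)\,v(\sigma)\big]+O(\theta^3).\tag{5.3}
$$

Always $u(\sigma)\ge L-rk$ and $v(\sigma)\ge M-k$. Both are equalities if the support is an independent set of size $k$. For every other support, $u(\sigma)\ge L-rk+1$.

Take $q=T^{-C'}$, with the integer $C'=C'(\beta,N)$ so large that $\Lambda<T$ and the error in (5.3) is less than $\beta\theta^2/2$. Suppose that an independent set of size $k$ exists. Then every first allocation whose support is not such a set loses at least $\beta\theta^2$. Since $V_N(T-k)=O(\theta)$, the relative loss is at least an inverse polynomial in $T$.

The construction takes polynomial time, and all its numerators and denominators are polynomially bounded. This proves a) and b). The number of spare slots is exactly $k$, which proves c). ■

*Remark 1:* For $N=2$, the enumeration in [1] examines $\binom{M+k-1}{k}\le M^k$ allocations. By c), under the exponential time hypothesis, the exponent of this search is optimal up to a constant factor.

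## CONCLUSION

We have determined the approximability of the model of [1] for an arbitrary number of transmitters with bounded arrivals. Exact optimization is strongly NP-hard. Any fixed relative accuracy can nevertheless be attained in polynomial time, with an exponent that does not depend on the horizon, the discount factor, or the load. This uniformity holds because an excess backlog can be served in the slots most likely to be idle.

We have not determined whether the exponent can also be made independent of $\varepsilon$. Unequal holding costs and longer reporting delays also remain open, since in those models the total backlog no longer describes the state.

## REFERENCES

[1] R. M. Bournas, F. J. Beutler, and D. Teneketzis, "Properties of optimal hop-by-hop allocation policies in networks with multiple transmitters and linear equal holding costs," *IEEE Trans. Automat. Contr.*, vol. 36, no. 12, pp. 1450–1463, 1991.

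[2] Z. Rosberg and I. S. Gopal, "Optimal hop-by-hop flow control in computer networks," *IEEE Trans. Automat. Contr.*, vol. AC-31, pp. 813–822, 1986.

[3] D. H. Cansever and R. A. Milito, "Optimal hop-by-hop flow control with multiple heterogeneous transmitters," in *Proc. 27th IEEE Conf. Decision Contr.*, 1988, pp. 1291–1296.

[4] R. M. Bournas, F. J. Beutler, and D. Teneketzis, "Time-average and asymptotically optimal flow control policies in networks with multiple transmitters," *Ann. Oper. Res.*, vol. 35, pp. 327–355, 1992.

[5] N. Ehsan and M. Liu, "Optimal bandwidth allocation in a delay channel," *IEEE J. Select. Areas Commun.*, vol. 24, no. 8, 2006.

[6] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi, "Fully polynomial time approximation schemes for stochastic dynamic programs," *SIAM J. Discrete Math.*, vol. 28, no. 4, 2014.

[7] N. Halman and G. Nannicini, "Toward breaking the curse of dimensionality: An FPTAS for stochastic dynamic programs with multidimensional actions and scalar states," *SIAM J. Optim.*, vol. 29, no. 2, 2019; arXiv:1811.11680.

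[8] H. Fu, J. Li, and P. Xu, "A PTAS for a class of stochastic dynamic programs," in *Proc. 45th ICALP*, 2018; arXiv:1805.07742.

[9] J. Li and W. Yuan, "Stochastic combinatorial optimization via Poisson approximation," in *Proc. 45th ACM Symp. Theory Comput.*, 2013; arXiv:1211.1149.

[10] C. Daskalakis and C. Papadimitriou, "Sparse covers for sums of indicators," *Probab. Theory Related Fields*, vol. 162, 2015.

[11] A. Braverman, I. Gurvich, and J. Huang, "On the Taylor expansion of value functions," *Oper. Res.*, vol. 68, no. 2, 2020; arXiv:1804.05011.

[12] A. B. Z. Zhang and I. Gurvich, "A low-rank approximation for MDPs via moment coupling," arXiv:2009.08966, 2020.

[13] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh, *Parameterized Algorithms*. Cham: Springer, 2015.
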